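# Tight Bounds for Large Streaming Convex Hull Coresets and for Monotone Ellipsoidal Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarychev, Manoj, and Ovsiankin approximate a convex polytope in $\mathbb R^d$, given as a stream of points with aspect ratio $\kappa$, within a factor $O(d\log(d\kappa))$, either by a coreset or by an ellipsoid. We study how much of the logarithm can be removed.

For $\kappa\ge d^4$ and $d\kappa^{\varepsilon}\le N\le 2^{cd}$, we show that the best factor achievable by a coreset of $N$ points is $\Theta_\varepsilon(d\log\kappa/\log N)$. The upper bound comes from a simple greedy rule. When $\kappa$ is polynomial in $d$, this rule achieves factor $O(d)$ with $O(d^{1+\varepsilon})$ points. The lower bound allows randomization, and it also holds for algorithms that use $N$ bits of memory and output a body of any shape.

We also consider monotone ellipsoidal rounding, started from an inner ball whose radius is at least $1/\kappa$ times the circumradius. Its optimal factor is $(1+o(1))\,d\ln(\kappa/d)$ as $\kappa/d\to\infty$. This closes the $\log d$ gap between the known bounds and determines the leading constant.

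## 1 Introduction

Let points $z_1,\dots,z_n\in\mathbb R^d$ arrive one at a time. Write $Z_t=\operatorname{conv}\{z_1,\dots,z_t\}$ and $Z=Z_n$. A convex set $Q$ with a center $c\in Q$ *approximates $Z$ within factor $\rho$* if

$$c+\tfrac1\rho\,(Q-c)\subseteq Z\subseteq Q. \tag{1.1}$$

With the whole input in hand, an ellipsoid achieves $\rho=d$ [Joh48]. Makarychev, Manoj, and Ovsiankin [MMO24] gave streaming algorithms for general, non-symmetric polytopes that lose an additional factor logarithmic in the aspect ratio. They considered two kinds of approximating bodies, and we study both.

**Convex hull approximation.** For $S\subseteq[n]$, let $Z|_S=\operatorname{conv}\{z_i:i\in S\}$.

**Problem 1 (Streaming coreset).** Maintain sets with $S_0=\varnothing$ and $S_{t-1}\subseteq S_t\subseteq S_{t-1}\cup\{t\}$. At the end, output $\rho$ and $c\in Z|_{S_n}$ such that $Z\subseteq c+\rho\,(Z|_{S_n}-c)$.

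Theorem 4 of [MMO24] achieves both size and factor $O(d\log(d\kappa))$. It leaves open whether keeping more points improves the factor.

**Monotone ellipsoidal rounding.**

**Problem 2 (Monotone rounding).** A ball $c_0+\mathcal E_0\subseteq Z$ of radius $r_0$ is given, and $\rho_0=1$. Maintain centers $c_t$, origin-centered ellipsoids $\mathcal E_t$, and factors $\rho_t\ge 1$ such that

$$c_t+\mathcal E_t\supseteq(c_{t-1}+\mathcal E_{t-1})\cup\{z_t\},\qquad c_t+\frac{\mathcal E_t}{\rho_t}\subseteq\operatorname{conv}\Big(\big(c_{t-1}+\frac{\mathcal E_{t-1}}{\rho_{t-1}}\big)\cup\{z_t\}\Big). \tag{1.2}$$

These conditions imply that $c_n+\mathcal E_n$ approximates $Z$ within factor $\rho_n$. If the circumradius of $Z$ is at most $\kappa r_0$, Theorem 1 of [MMO24] achieves $O(\min\{\kappa,d\log\kappa\})$. Their Theorem 5 gives a lower bound of $\Omega(d\log\kappa/\log d)$. For polynomial $\kappa$, that lower bound is no stronger than the offline one.

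### 1.1 Our contributions

#### 1.1.1 Algorithmic results

Let $d_t$ be the dimension of $Z_t$. Let $R(K)$ be the circumradius of $K$, and let $r(K)$ be its inradius within its affine hull. For Problem 1 we use the parameter from the analysis in [MMO24].

**Definition 1 (Aspect ratio of a stream).** A stream has *aspect ratio at most $\kappa$* if $R(Z)/r(Z_t)\le\kappa$ for every $t$ with $d_t\ge1$.

**Theorem 1.** *For every $M\ge3$, there is a deterministic algorithm (Algorithm 4.1) for Problem 1 with the following guarantee. Suppose the stream has aspect ratio at most $\kappa$, and let $\Lambda=\ln(8e(d+1)^2\kappa)$. At every timestep, $Z_t\subseteq c_t+\rho_t(Z|_{S_t}-c_t)$, where*

$$\rho_t\le2+\frac{4(d_t+1)\Lambda}{\ln M},\qquad |S_t|\le(d_t+1)\Big(1+\frac{4M\Lambda}{\ln M}\Big).$$

*If instead the points have integer coordinates in $[-U,U]$, the same holds with $2U\sqrt d$ in place of $\kappa$. The algorithm is not told $\kappa$, $U$, or $n$. It stores the coreset and one bit per coreset point.*

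Constant $M$ gives size and factor $O(d\log(d\kappa))$, as in [MMO24]. For $\kappa=\operatorname{poly}(d)$, the choice $M=d^\varepsilon$ gives factor $O(d)$ with $O(d^{1+\varepsilon})$ points. Each point costs one linear feasibility problem, which is polynomial time but slower than the $\widetilde O(d^2)$ update of [MMO24].

**Theorem 2.** *Let $d\ge2$, $\kappa\ge9d$, and $\lambda=\ln(\kappa/d)$. There is a deterministic algorithm (Algorithm 5.1) for Problem 2 that achieves $\rho_n\le d\,(\lambda+O(\log\lambda))$ whenever $R(Z)\le\kappa r_0$. It stores $O(d^2)$ numbers and performs $O((n+\rho_n^2)d^2)$ operations.*

For example, at $\kappa=d\log d$ the factor improves from $O(d\log d)$ to $O(d\log\log d)$.

#### 1.1.2 Approximability lower bounds

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$, all $\kappa\ge d^4$, and all $d\le N\le2^{cd}$. Let $\mathcal A$ be a randomized one-pass algorithm of one of two kinds.*

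*(a) It solves Problem 1 while holding at most $N$ points. It may evict points from the coreset, and its other memory is unlimited.*

*(b) It keeps $N$ bits between updates and outputs an approximation (1.1) of any shape.*

*Suppose $\mathcal A$ achieves factor $\rho$ with probability at least $2/3$ on every stream that has aspect ratio at most $\kappa$ and integer coordinates in $[-\kappa,\kappa]$. Then*

$$\rho\ge c\,d\cdot\min\Big\{1,\frac{\log\kappa}{\log N}\Big\}.$$

**Corollary 1.** *Fix $\varepsilon\in(0,1]$, let $d$ be sufficiently large, and let $\kappa\ge d^4$. Consider Problem 1 on streams of aspect ratio at most $\kappa$.*

1. *For $d\kappa^\varepsilon\le N\le2^{cd}$, the best factor achievable with $N$ points is $\Theta_\varepsilon(d\log\kappa/\log N)$.*
2. *For $\log\kappa\le\rho\le cd/2$, the fewest points that guarantee factor $\rho$ is $\kappa^{\Theta(d/\rho)}$.*

**Theorem 4.** *Let $d\ge2$ and $\kappa>1$. If an algorithm for Problem 2 achieves factor $\rho$ on every stream with $R(Z)\le\kappa r_0$, then*

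$$\rho-1+d\ln\rho\ \ge\ d\ln\kappa .$$

*In particular, $\rho\ge\min\{d,\kappa/e\}$. If $\kappa\ge 9d$, then $\rho\ge d(\lambda-\ln\lambda)$, where $\lambda=\ln(\kappa/d)$.*

Theorems 2 and 4 show that the optimal monotone factor is $d(\lambda\pm O(\log\lambda))$ for $\kappa\ge9d$. For $\kappa<9d$ it is $\Theta(\kappa)$, since growing a ball around $c_0$ gives factor $2\kappa$ [MMO24].

### 1.2 Related work and open questions

**Streaming algorithms.** The closest work is [MMO24]; see also the thesis [Ovs26]. For centrally symmetric polytopes, factors of order $\sqrt d$ times a square root of a logarithm were obtained in [MMO22] and [WY22]. From [WY22] and [MMO24] we take two ideas: count the selected points with a potential, and treat separately the points that raise the dimension. Their potentials are determinants.

Our potential is the characteristic function of a cone, whose logarithm is the universal barrier [NN94, Gül96]. Dong et al. [DJL+22] used this barrier to track growing inner approximations in convex optimization. Algorithm 5.1 retunes the update of [MMO24], and its analysis uses a trace bound in the spirit of [MMO22].

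**Offline approximation by polytopes.** Offline, $N$ vertices suffice for factor $O(d/\log(N/d))$ [Sza14, Nas19]. Huang and Rudelson [HR26] study the corresponding lower bound when the center is the barycenter. In the range of Corollary 1, the streaming factor exceeds this offline bound by $\Theta_\varepsilon(\log\kappa)$. Our Claim 4.3 is a conic relative of the cap-volume estimates used offline.

**Streaming lower bounds.** Hiding one point among many nearly orthogonal ones goes back to Agarwal and Sharathkumar [AS15]. Woodruff and Yasuda [WY22] use it to show that distortion below $\Theta(\sqrt{d/\log n})$ requires $\Omega(n)$ bits. A lower bound with several hiding stages appears in [GHM26], for minimum enclosing balls. None of these bounds grows with the aspect ratio.

**What we do not settle.** We do not determine the optimal coreset factor when $N/d=\kappa^{o(1)}$ or $\kappa<d^4$. Theorem 1 also does not produce an ellipsoid of factor $O(d)$, because applying John's theorem to the coreset costs another factor $d$.

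## 2 Summary of Techniques

### 2.1 Coresets (Theorem 1)

A natural rule discards a point if it lies in a dilate of the current hull. The difficulty is that the center moves, so a point covered now may be uncovered later.

Lifting to a cone removes this difficulty. Let $C$ be the cone generated by the kept points $(z_i,1)$, and let $u$ be a weighted sum of them. A point $z$ lies in the dilate exactly when $(z,1)+u\in C$. This condition persists as we keep more points and add them to $u$. The approximation factor is one plus the total weight.

We give almost every kept point the weight $1/M$ and count these points with the potential $\int_{C^*}e^{-\langle u,y\rangle}dy$. A new point lowers the integral in two ways: it cuts off part of the dual cone $C^*$, and it increases $u$. A translation argument shows that if the first effect is small, then the second is at least of order $(\log M)/M$. Each unit of weight therefore buys $\Omega(\log M)$ units of log-potential, and only $O(d\log(d\kappa))$ units are available.

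### 2.2 Lower bound for coresets (Theorem 3)

In a block of $O(\log N)$ coordinates, we present $10N$ well-separated sign vectors and then pick one at random. The algorithm has probably lost it, and some halfspace separates it from the others. We repeat at twice the scale, placing all later points on the boundary of that halfspace. This costs one extra coordinate per round.

We run up to about $\log\kappa$ rounds in each of about $d/\log N$ blocks. The resulting halfspaces act like the facets of a simplex. Since the scales grow geometrically, every point has bounded total slack in them. On the other hand, a valid center needs slack $\Omega(1/\rho)$ in each.

### 2.3 Monotone rounding (Theorems 2 and 4)

We express (1.2) through support functions. Testing a few directions and applying Hadamard's inequality bounds the volume growth of any monotone step. This replaces the symmetrization and case analysis of [MMO24]. The bound says that, apart from uniform scaling, each unit of log-volume costs one unit of $\rho$. A small explicit step attains this rate.

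## 3 Preliminaries

### 3.1 Notation

We write $B$ for the Euclidean unit ball, $|x|$ for the Euclidean norm, and $\hat z=(z,1)\in\mathbb R^{d+1}$. Entropy $H$ is measured in bits. We use the standard fact that a Hamming ball of radius $T/10$ in $\{0,1\}^T$ has at most $2^{0.47T}$ points.

### 3.2 Geometry

**Claim 3.1.** *Let $\Delta_0$ be the simplex whose vertices are $z_1$ and those of $z_2,\dots,z_t$ that raised the dimension. Let $\Delta$ be any $d_t$-simplex with vertices among $z_1,\dots,z_t$. If the stream has aspect ratio at most $\kappa$, then $\operatorname{vol}\Delta\le\kappa^{d_t}\operatorname{vol}\Delta_0$. For integer points in $[-U,U]^d$, the same holds with $2U\sqrt d$ in place of $\kappa$.*

*Proof.* Hadamard's inequality gives $d_t!\operatorname{vol}\Delta\le(2R(Z))^{d_t}$. Suppose $z_i$ raises the dimension and has distance $\eta$ from the previous affine hull. Then $Z_i$ lies in a slab of width $\eta$ within its own affine hull, so $\eta\ge2r(Z_i)\ge2R(Z)/\kappa$. The product of these distances is $d_t!\operatorname{vol}\Delta_0$, which proves the first statement.

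For integer points, $(d_t!\operatorname{vol}\Delta_0)^2$ is a positive Gram determinant of integer vectors, so it is at least $1$. Also $2R(Z)\le2U\sqrt d$. ∎

## 4 Forming Coresets (Proof of Theorem 1)

The algorithm keeps a set $S$ with positive weights $w_i$. These determine

$$C=\operatorname{cone}\{\hat z_i:i\in S\},\qquad L=\operatorname{span}C,\qquad u=\sum_{i\in S}w_i\hat z_i,\qquad h=\sum_{i\in S}w_i .$$

Initially $S=\varnothing$ and $C=L=\{0\}$.

> **Algorithm 4.1 (Greedy coreset).** On receiving $z_t$:
>
> 1. If $\hat z_t\notin L$, add $t$ to $S$ with weight $1/(d+1)$. This is an *irregular step*.
> 2. Otherwise, if $\hat z_t+u\notin C$, add $t$ to $S$ with weight $1/M$. This is a *regular step*.
> 3. Otherwise, discard $z_t$.
>
> Report the center $c=\frac1h\sum_{i\in S}w_iz_i$ and the factor $\rho=1+h$.

**Claim 4.1.** *After timestep $t$, we have $Z_t\subseteq c+\rho(Z|_S-c)$.*

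*Proof.* The condition $\hat z+u\in C$ is equivalent to $(z+hc)/(1+h)\in Z|_S$, that is, to $z\in c+\rho(Z|_S-c)$. It holds for each point just after that point is processed. It continues to hold because $C$ only grows and $u$ changes only by adding elements of $C$. ∎

### 4.1 The potential

Using Lebesgue measure on $L$, define

$$C^*=\{y\in L:\langle a,y\rangle\ge0\text{ for all }a\in C\},\qquad F=\int_{C^*}e^{-\langle u,y\rangle}\,dy .$$

Initially $F=1$. The generators of $C$ span $L$ and have positive weights. Hence $\langle u,y\rangle>0$ on $C^*\setminus\{0\}$, and $F$ is finite. Claim 4.4 below shows that $F$ is positive.

**Claim 4.2.** *An irregular step multiplies $F$ by $(d+1)/\eta$, where $\eta=\operatorname{dist}(\hat z_t,L)$.*

*Proof.* Parametrize the new span by the projection $y$ onto $L$ and the inner product $\tau$ with $\hat z_t$. The volume element is $dy\,d\tau/\eta$, and the new dual cone is $\{y\in C^*,\ \tau\ge0\}$. The new integrand is $e^{-\langle u,y\rangle}e^{-\tau/(d+1)}$. Integrating over $\tau$ gives the claim. ∎

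The next claim is the source of the gain.

**Claim 4.3.** *A regular step multiplies $F$ by at most $\exp\big(-\frac{\ln M}{2M}\big)$.*

*Proof.* Let $a=\hat z_t$. Since $a+u\in L\setminus C$, there is $y_0\in C^*$ with $\langle a+u,y_0\rangle<0$. Scale $y_0$ so that $\langle u,y_0\rangle=1$. Then $\langle a,y_0\rangle<-1$.

Let $Y$ have density $e^{-\langle u,y\rangle}/F$ on $C^*$, and let $X=\langle a,Y\rangle$. The new potential $F'$ satisfies

$$F'/F=\mathbb E\big[e^{-X/M}\,\mathbf 1\{X\ge0\}\big].$$

Set $s=\frac12\ln M$. Translation by $sy_0$ maps $\{y\in C^*:\langle a,y\rangle<s\}$ into $\{y\in C^*:\langle a,y\rangle<0\}$, and it multiplies the density by $e^{-s}$. Therefore

$$\Pr[X<0]\ge e^{-s}\Pr[X<s].$$

We also have $e^{-s}=M^{-1/2}\ge s/M\ge1-e^{-s/M}$. It follows that

$$1-F'/F\ \ge\ \Pr[X<0]+(1-e^{-s/M})\Pr[X\ge s]\ \ge\ 1-e^{-s/M}. \qquad∎$$

Let $D=\dim L=d_t+1$. Let $\Gamma$ be the largest volume of a parallelepiped spanned by $D$ of the vectors $\hat z_i$ with $i\in S$.

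**Claim 4.4.** *We have $F\ge(2eh)^{-D}/\Gamma$.*

*Proof.* Let $b_1,\dots,b_D$ attain $\Gamma$. By Cramer's rule, every generator $a$ of $C$ can be written as $\sum_j\gamma_jb_j$ with $|\gamma_j|\le1$. Comparing last coordinates gives $\sum_j\gamma_j=1$.

Put $\sigma=D/(2h)$, and consider the set of $y\in L$ with $\langle b_j,y\rangle\in[\sigma,\sigma+\sigma/D]$ for all $j$. It has volume $(\sigma/D)^D/\Gamma=(2h)^{-D}/\Gamma$. On this set, every generator satisfies $\langle a,y\rangle\in[0,2\sigma]$. So the set lies in $C^*$, and on it $\langle u,y\rangle\le2\sigma h=D$. ∎

### 4.2 Counting the steps

*Proof of Theorem 1.* Fix $t$, and let $Mx$ be the number of regular steps so far. Then

$$h\le1+x,\qquad \rho\le2+x,\qquad |S|=D+Mx.$$

So it suffices to show that $x\le4D\Lambda/\ln M$.

Let $\Gamma_0$ be the volume of the parallelepiped spanned by the $D$ irregular lifted points. It equals the product of the distances $\eta$ in Claim 4.2. Claims 4.2–4.4 give

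$$\frac{(2eh)^{-D}}{\Gamma}\le F\le\frac{(d+1)^D}{\Gamma_0}\,e^{-(x\ln M)/2}.$$

The ratio $\Gamma/\Gamma_0$ is the ratio of the volumes of two simplices with the same affine hull. By Claim 3.1 it is at most $\kappa^{d_t}$. Hence

$$x\ln M\le2D\ln\big(2e(d+1)\kappa(1+x)\big). \tag{4.1}$$

Using $\ln M\ge1$ and $\ln(1+x)\le\ln(4D)+x/(4D)$ in (4.1), we get $x\le2D\Lambda+x/2$. Thus $1+x\le5D\Lambda$. The logarithm on the right of (4.1) is then at most $\Lambda+\ln(1.25\Lambda)\le2\Lambda$, which gives the required bound. The integer case is identical. ∎

## 5 Monotone Ellipsoidal Rounding (Proof of Theorem 2)

We represent the outer ellipsoid as $\{z:\|z-c\|_G\le1\}$, where $\|v\|_G^2=v^\top G^{-1}v$. The inner ellipsoid is its copy shrunk about $c$ by the factor $\rho$.

> **Algorithm 5.1 (Monotone rounding).** Start with $c=c_0$, $G=(dr_0)^2I$, and $\rho=d$. On receiving $z$, repeat the following while $\|z-c\|_G>1$. Set $\alpha=1/\rho$ and $v=(z-c)/\|z-c\|_G$, and update
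> $$c\leftarrow c+\tfrac{\alpha^2}2v,\qquad G\leftarrow\big(1+\tfrac{\alpha^3}4\big)(G+\alpha vv^\top),\qquad\rho\leftarrow\rho+\tfrac\alpha2+2\alpha^2 .$$

The initialization enlarges the outer ball and leaves the inner ball unchanged, so it respects (1.2). Throughout, $\alpha\le1/2$.

**Claim 5.1.** *After one iteration, the outer ellipsoid contains the previous one. The inner ellipsoid lies in the convex hull of the previous inner ellipsoid and $z$.*

*Proof.* By affine invariance, assume that $c=0$, $G=I$, and $z=se_1$ with $s>1$. For a unit vector $\theta$ with $\theta_1=x$, the new outer ellipsoid has support function $\alpha^2x/2+\sigma(x)$, where

$$\sigma(x)^2=\big(1+\tfrac{\alpha^3}4\big)(1+\alpha x^2)=\big(1-\tfrac{\alpha^2x}2\big)^2+\alpha\big(x+\tfrac\alpha2\big)^2 .$$

The last expression shows that this support function is at least $1$. This proves the first statement.

Let $\rho'$ be the new factor. For the second statement, it suffices to show that

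$$\phi(x):=\frac{\alpha^2x}2+\frac{\sigma(x)}{\rho'}\le\max\{\alpha,x\}\qquad\text{on }[-1,1].$$

Since $\phi$ is convex, we need only check $x\in\{-1,\alpha,1\}$. We have

$$\rho'(1-\alpha^2/2)=\rho+2\alpha^2-\alpha^3/4-\alpha^4\ge\rho(1+\alpha^3).$$

Also $\sigma(\alpha)\le1+\alpha^3$ and $\sigma(\pm1)\le(1+\alpha^3)(1+\alpha/2)$. Therefore

$$\phi(\alpha)\le\tfrac{\alpha^3}2+\alpha\big(1-\tfrac{\alpha^2}2\big)=\alpha,\qquad \phi(\pm1)\le\pm\tfrac{\alpha^2}2+\alpha+\tfrac{\alpha^2}2 .$$

The last bound is $\alpha$ at $x=-1$ and is less than $1$ at $x=1$. ∎

*Proof of Theorem 2.* In each iteration, $\rho+\alpha/2\le\rho'\le2\rho$. It follows that

$$\alpha\le2(\rho'-\rho),\qquad\alpha^2\le4\ln(\rho'/\rho),\qquad\alpha^3\le4(1/\rho-1/\rho').$$

Summing over any finite number of iterations gives $\sum\alpha\le2\rho$, $\sum\alpha^2\le4\ln(\rho/d)$, and $\sum\alpha^3\le2$. Here $\rho$ denotes the current factor.

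Each iteration increases $\frac12\ln\det G$ by at least

$$\tfrac12\ln(1+\alpha)\ge\tfrac\alpha2-\tfrac{\alpha^2}4=\rho'-\rho-\tfrac94\alpha^2.$$

Hence

$$\rho-d\le\tfrac12\ln\frac{\det G}{(dr_0)^{2d}}+9\ln\frac\rho d. \tag{5.1}$$

By Claim 5.1 the center stays in $Z$, so $|v|\le|z-c|\le2\kappa r_0$. The factors $1+\alpha^3/4$ have product at most $e^{1/2}$. Using $d\le\kappa$ and $d\le\rho$, we obtain

$$\operatorname{tr}G\le e^{1/2}\big(d^3r_0^2+8\rho\kappa^2r_0^2\big)\le15\rho\kappa^2r_0^2 .$$

Substitute $\det G\le(\operatorname{tr}G/d)^d$ into (5.1), and put $x=\rho/d\ge1$. This gives

$$x\le1+\lambda+\tfrac12\ln(15x)+\tfrac9d\ln x\le\lambda+3+5\ln x .$$

Since $\lambda\ge2$, we conclude that $x\le\lambda+O(\log\lambda)$.

Each iteration increases $\rho^2$ by at least $1$. So all loops terminate, after at most $\rho_n^2$ iterations in total. On termination $z$ is covered, and (1.2) follows from Claim 5.1. If we maintain $G^{-1}$ by rank-one updates, each iteration and each test costs $O(d^2)$ operations. ∎

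## 6 Lower Bounds

### 6.1 The adversary for Theorem 3

Set

$$k=\Big\lfloor\frac{\log_2\min\{\kappa,N\}}{10}\Big\rfloor,\qquad m=10N,\qquad b=\lceil16\ln(km)\rceil,\qquad J=\Big\lfloor\frac d{b+1+k}\Big\rfloor,\qquad T=kJ .$$

We have $b+1+k=O(\log N)$. So if $c$ is small and $d$ is large, then $J\ge1$ and

$$5\le T\le d,\qquad T=\Omega\Big(d\cdot\min\Big\{1,\frac{\log\kappa}{\log N}\Big\}\Big). \tag{6.1}$$

By Hoeffding's inequality, two random vectors in $\{\pm1\}^b$ have inner product above $b/2$ with probability at most $e^{-b/8}$. A union bound gives $km$ sign vectors whose pairwise inner products are at most $b/2$. Split them into disjoint sets $V_1,\dots,V_k$ of size $m$.

Choose independent uniform *queries* $q_i\in V_i$, and let $\ell_i(v)=b-2\langle q_i,v\rangle$. Then $\ell_i(q_i)=-b$, and $\ell_i(v)\in[0,3b]$ for every other $v\in V_1\cup\dots\cup V_k$.

Fix $J$ disjoint blocks of coordinates, each written as $(y,\tau,w)\in\mathbb R^b\times\mathbb R\times\mathbb R^k$. For $\beta\in[J]$, $j\in[k]$, and $v\in V_j$, let $p(\beta,j,v)$ vanish outside block $\beta$. Inside that block, let it equal

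$$d\,2^j\big(v,\ 1,\ (\ell_1(v),\dots,\ell_{j-1}(v),0,\dots,0)\big).$$

The stream begins with $0,e_1,\dots,e_d$ and continues with $k$ rounds. Round $j$ is governed by a bit matrix $X_j\in\{0,1\}^{V_j\times[J]}$. It runs through the pairs $(v,\beta)$ in a fixed order. It presents $p(\beta,j,v)$ if $X_j(v,\beta)=1$, and the origin otherwise. Note that round $j$ depends only on $X_j$ and $q_1,\dots,q_{j-1}$.

All points are integral and have norm at most $3bd\,2^k\sqrt k\le3d^24^k$. The simplex $\operatorname{conv}\{0,e_1,\dots,e_i\}$ has inradius $1/(i+\sqrt i)\ge1/(2d)$. So both the aspect ratio and the coordinates are at most $6d^34^k$. For large $d$, this is at most $6\kappa^{3/4}\kappa^{1/5}\le\kappa$.

For $a=(\beta,i)\in[J]\times[k]$, call $p_a=p(\beta,i,q_i)$ a *queried point*. There are $T$ of them.

### 6.2 Missing points force a large factor

**Claim 6.1.** *Let $A\subseteq[J]\times[k]$. Let $I$ be the convex hull of some of the points $0,e_1,\dots,e_d$ and $p(\beta,j,v)$, not including any $p_a$ with $a\in A$. Suppose $Q$ contains $c$ and every $p_a$ with $a\in A$, and that $c+\frac1\rho(Q-c)\subseteq I$. Then $\rho\ge|A|/12$.*

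*Proof.* For $a=(\beta,i)$, define a linear functional of the coordinates in block $\beta$ by

$$g_a(y,\tau,w)=2^{-i}\big(b\tau-2\langle q_i,y\rangle-w_i\big).$$

It vanishes on the points of other blocks. Within block $\beta$,

$$g_a\big(p(\beta,j,v)\big)=\begin{cases}0&\text{if }i<j,\\ d\,2^{j-i}\,\ell_i(v)&\text{if }i\ge j.\end{cases}$$

Thus $g_a(p_a)=-bd$, and $g_a$ is nonnegative on every other point $p(\beta',j,v)$. On any such point other than the excluded ones, summing a geometric series gives $\sum_{a\in A}g_a\le6bd$.

On each $e_l$ we have $|g_a|\le2^{-i}b$, and only the functionals of one block can be nonzero. Consequently, everywhere on $I$,

$$g_a\ge-b\quad(a\in A),\qquad\sum_{a\in A}g_a\le6bd .$$

For $a\in A$, the point $c+(p_a-c)/\rho$ lies in $I$. Applying $g_a$ gives

$$(\rho-1)\,g_a(c)\ge b(d-\rho).$$

If $\rho>d/2$, we are done, because $|A|\le d$. Otherwise we sum over $A$ and use $c\in I$. This yields $6bd(\rho-1)\ge|A|\,bd/2$. ∎

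### 6.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By (6.1), it suffices to show that $\rho\ge T/120$. In each part we specify a distribution on streams. By averaging, we then fix the algorithm's random choices so that it succeeds with probability at least $2/3$ over that distribution.

**Part (a).** Set all bits to $1$. The coreset held at the end of round $i$ is independent of $q_i$ and has at most $N$ points. So in expectation it contains at most $N/m=1/10$ queried points of round $i$. A point that is not held then is never held later.

The final coreset therefore contains at most $k/10\le T/10$ queried points in expectation. With probability at least $4/5$, it contains at most $T/2$ of them. Hence, on some input, this event occurs and the algorithm succeeds.

Let $A$ index the missing queried points. Apply Claim 6.1 with $I=Z|_{S_n}$ and $Q=c+\rho(I-c)$. We get $\rho\ge T/24$.

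**Part (b).** Let the bits be uniform and independent of each other and of the queries $q=(q_1,\dots,q_k)$. Let $Y_i\in\{0,1\}^J$ be row $q_i$ of $X_i$. Then $Y=(Y_1,\dots,Y_k)$ records which queried points appeared. Let $W$ consist of $q$ and the algorithm's output. We bound $H(Y\mid W)$ from both sides.

Let $\Sigma_i$ be the memory state after round $i$. Write $X_{-i}$ and $q_{-i}$ for the matrices and queries of the other rounds. Both $W$ and $Y_1,\dots,Y_{i-1}$ are functions of $(\Sigma_i,q,X_{-i})$. The chain rule therefore gives

$$H(Y\mid W)\ge\sum_{i=1}^kH(Y_i\mid\Sigma_i,q,X_{-i}).$$

The query $q_i$ is independent of $(X_1,\dots,X_k,q_{-i},\Sigma_i)$. By subadditivity,

$$H(Y_i\mid\Sigma_i,q,X_{-i})=\frac1m\sum_{v\in V_i}H\big(X_i(v,\cdot)\mid\Sigma_i,q_{-i},X_{-i}\big)\ge\frac{H(X_i\mid\Sigma_i,q_{-i},X_{-i})}m\ge\frac{mJ-N}m .$$

The right side is at least $0.9J$. Thus $H(Y\mid W)\ge0.9T$.

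Now suppose that $\rho<T/120$. Let $Y'\in\{0,1\}^T$ record which queried points lie in the output $Q$. It is a function of $W$. When the algorithm succeeds, $Z\subseteq Q$, so $Y'\ge Y$ coordinatewise.

In that case, apply Claim 6.1 with $I=Z$ and $A=\{a:Y_a=0,\ Y'_a=1\}$. It shows that $Y$ and $Y'$ differ in at most $12\rho<T/10$ positions. Conditioning on whether the algorithm succeeds, we get

$$H(Y\mid W)\le1+\tfrac23\cdot0.47\,T+\tfrac13T<1+0.65\,T .$$

Since $T\ge5$, the two bounds contradict each other. ∎

*Proof of Corollary 1.* Since $\kappa\ge d^4$, Theorem 1 gives size $O(Md\log\kappa)$ and factor $2+O(d\log\kappa/\log M)$.

For the first statement, take $M=N/(C_1d\log\kappa)$ with a large constant $C_1$. We have $N/d\ge\kappa^\varepsilon\ge d^{4\varepsilon}$, so $\log M=\Omega(\varepsilon\log N)$. The additive $2$ is absorbed because $\log N\le cd$. The lower bound follows from Theorem 3, since $\log N\ge\varepsilon\log\kappa$.

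For the second statement, the choice $M=\kappa^{C_1d/\rho}$ gives the upper bound. Conversely, suppose that $N$ points guarantee factor $\rho$; necessarily $N>d$. If $N\le2^{cd}$, then Theorem 3 and $\rho<cd$ give $\log N\ge cd\log\kappa/\rho$. Otherwise $\log N=\Omega(d)$, which is $\Omega(d\log\kappa/\rho)$ because $\rho\ge\log\kappa$. ∎

### 6.4 Monotone algorithms (Proof of Theorem 4)

**Claim 6.2.** *Let $d\ge2$ and $s\ge1$. Suppose that $z_t\in c_{t-1}+s\mathcal E_{t-1}$ and that step $t$ satisfies (1.2). Then*

$$\ln\frac{\operatorname{vol}\mathcal E_t}{\operatorname{vol}\mathcal E_{t-1}}\le d\ln\frac{\rho_t}{\rho_{t-1}}+s(\rho_t-\rho_{t-1}).$$

*Proof.* Write $\rho=\rho_{t-1}$ and $\rho'=\rho_t$. After an affine map, the old outer ellipsoid is $B$, and $z_t=|z_t|e_1$ with $|z_t|\le s$. Write the new outer ellipsoid as $\xi+PB$ with $P$ positive definite. For all unit vectors $\theta$, condition (1.2) gives

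$$\langle\xi,\theta\rangle+|P\theta|\ge1,\qquad\langle\xi,\theta\rangle+\frac{|P\theta|}{\rho'}\le\max\Big\{\frac1\rho,\langle z_t,\theta\rangle\Big\}.$$

Averaging the first inequality over $\pm\theta$ shows that $|P\theta|\ge1$. We use the second inequality in three ways.

- Averaging over $\theta=\pm e_j$ with $j\ge2$ gives $|Pe_j|\le\rho'/\rho$. In particular, $\rho'\ge\rho$.
- Let $x=1/(s\rho)$. Averaging over $\theta=xe_1\pm\sqrt{1-x^2}\,e_2$ gives $\xi_1x+1/\rho'\le1/\rho$. That is, $\xi_1\le s(\rho'-\rho)/\rho'$.
- Taking $\theta=-e_1$ gives $|Pe_1|\le\rho'(1/\rho+\xi_1)\le\rho'/\rho+s(\rho'-\rho)$.

By Hadamard's inequality,

$$\det P\le\prod_j|Pe_j|\le(\rho'/\rho)^d\big(1+s(\rho'-\rho)\big).$$

Taking logarithms proves the claim. ∎

*Proof of Theorem 4.* We use a fixed stream of nested nets, as suggested by a remark in [MMO24]. Let the initial ball be $B$. Fix an integer $p\ge1$, put $\tau=\kappa^{1/(p+1)}$, and take a polytope $K$ with $B\subseteq K\subseteq\tau B$. Present the vertices of $K,\tau K,\dots,\tau^pK$ in this order. Then $B\subseteq Z\subseteq\kappa B$.

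When a vertex of $\tau^jK$ arrives, the outer ellipsoid $c+\mathcal E$ contains $\tau^{j-1}B$. The vertex equals $sv$ with $s=\tau^2$ and $v\in\tau^{j-1}B$. Both $v-c$ and $-v-c$ lie in $\mathcal E$, so

$$sv-c=\tfrac{s+1}2(v-c)-\tfrac{s-1}2(-v-c)\in s\mathcal E .$$

Thus Claim 6.2 applies at every step. The final outer ellipsoid contains $(\kappa/\tau)B$, and summing over the steps gives

$$d\ln(\kappa/\tau)\le d\ln\rho_n+\tau^2(\rho_n-1)\le d\ln\rho+\tau^2(\rho-1).$$

Letting $p\to\infty$ proves the main inequality.

If $\rho\le d$, the inequality gives $\ln\rho\ge\ln\kappa-1$. In general, $x=\rho/d$ satisfies $x+\ln x\ge\lambda$. For $\lambda\ge1$, this implies $x\ge\lambda-\ln\lambda$. ∎
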